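# Entropy of the ridge function manifold by linear algebra

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $G_{n,s}$ be the set of polynomials of degree at most $s$ on $\mathbb R^d$ that are sums of $n$ continuous ridge functions and lie in the unit ball of $L_q([-1,1]^d)$, $1\le q\le\infty$. We show that for $0<\varepsilon\le 1/2$ the $\varepsilon$-entropy of $G_{n,s}$ in $L_q$ is of order $\min\{ns,s^d\}\log(1/\varepsilon)$, with constants depending only on $d$. This gives a short proof of a theorem of Maiorov and removes the logarithmic factor from his upper bound. The main step is to count the polynomials that index a diagonally dominant matrix, and no real algebraic geometry is used. A second rank computation shows that the pseudo-dimension of the same class, without the norm constraint, is of order $\min\{ns,s^d\}$.

**Keywords** $\varepsilon$-entropy · Pseudo-dimension · Ridge functions · Gram determinant

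**Mathematics Subject Classifications** 41A46 · 41A30 · 15A15

## 1 Introduction and main results

Let $\mathcal P_s^d$ be the space of real polynomials on $\mathbb R^d$ of degree at most $s$. For natural numbers $n$ and $s$ put

$$\mathcal R_n=\Big\{\sum_{i=1}^n g_i(a_i\cdot x):\ g_i\in C(\mathbb R),\ a_i\in\mathbb R^d\Big\},\qquad \mathcal R_{n,s}=\mathcal R_n\cap\mathcal P_s^d .$$

The general theory of such sums of ridge functions can be found in [8]. Write $L_q=L_q([-1,1]^d)$, let $BL_q$ be its unit ball, and set $G_{n,s}=\mathcal R_{n,s}\cap BL_q$. Pinkus asked how large this set is. Maiorov [6] gave an answer in terms of entropy and pseudo-dimension, up to the factor $l_{n,s}=\log(2es^{d-1}/n)$ in the range $n\le s^{d-1}$. We prove his two theorems by a simpler method, which also eliminates this factor.

For a subset $F$ of a normed space $X$, let $N_\varepsilon(F,X)$ be the least number of closed balls of radius $\varepsilon$, centered in $F$, that cover $F$. The $\varepsilon$-entropy of $F$ is $H_\varepsilon(F,X)=\log N_\varepsilon(F,X)$. Logarithms are to base 2.

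**Theorem 1.1** *Let $n,s\in\mathbb N$, $1\le q\le\infty$ and $0<\varepsilon<1$. There are positive constants $c_1,c_2$, depending only on $d$, such that*

1. *if $n\le s^{d-1}$, then*
$$c_1ns\log\frac1\varepsilon\le H_\varepsilon(G_{n,s},L_q)\le c_2ns\log\frac2\varepsilon; \tag{1}$$
2. *if $n>s^{d-1}$, then*
$$c_1s^d\log\frac1\varepsilon\le H_\varepsilon(G_{n,s},L_q)\le c_2s^d\log\frac2\varepsilon. \tag{2}$$

For $\varepsilon\le1/2$ we have $\log(2/\varepsilon)\le2\log(1/\varepsilon)$, and we obtain Theorem 1.1 of [6] with $l_{n,s}$ replaced by 1. The upper bounds in [6] are printed with $\log(1/\varepsilon)$ for all $\varepsilon<1$, but they need a correction near $\varepsilon=1$ such as the one made here. Indeed, $G_{n,s}$ contains two opposite functions of norm one, so $H_\varepsilon\ge1$ for all $\varepsilon<1$, whereas $\log(1/\varepsilon)\to0$ as $\varepsilon\to1$.

**Definition 1** Put $\operatorname{sgn}t=1$ for $t\ge0$ and $\operatorname{sgn}t=-1$ for $t<0$. The *pseudo-dimension* $\dim_pR$ of a class $R$ of functions on $\mathbb R^d$ is the supremum of those $\ell$ for which there are points $\xi_1,\dots,\xi_\ell$ and a function $f$ such that the vectors $(\operatorname{sgn}(g+f)(\xi_i))_{i=1}^\ell$, $g\in R$, exhaust $\{-1,1\}^\ell$.

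**Theorem 1.2** *Let $n,s\in\mathbb N$. There are positive constants $c_1,c_2$, depending only on $d$, such that*

1. *if $n\le s^{d-1}$, then $c_1ns\le\dim_p\mathcal R_{n,s}\le c_2ns$;*
2. *if $n>s^{d-1}$, then $c_1s^d\le\dim_p\mathcal R_{n,s}\le c_2s^d$.*

The argument of [6] discretizes the $L_q$ norm and bounds entropy by the number of orthants that a translate of the set can meet. It then estimates that number by counting connected components, using theorems of Warren [10] and Milnor [7]. We need none of these steps. In particular we avoid [6, Lemma 2.3], whose proof covers one orthant of the unit ball by a single ball of radius $2/3$. This is not possible for the Euclidean ball, in which two coordinate vectors are at distance $\sqrt2>4/3$.

Zhang and Kileel [11] proved a general entropy bound for images of polynomial maps, based on the Petrovskii–Oleinik–Milnor–Thom theorem. Applied to all the parameters of $\mathcal R_{n,s}$, it gives the order $ns\log(2s/\varepsilon)$. This falls short of the bound in [6] when $n$ is close to $s^{d-1}$.

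Our proof views $\mathcal R_{n,s}$ as a union of linear spaces of dimension at most $n(s+1)$ that depend on only $dn$ parameters. We first approximate these spaces by finitely many of them, at an entropy cost of order $n\log(2s/\varepsilon)$, and then cover the unit ball of each chosen space. Any polynomial loss in $s$ is harmless in the first step, so a crude dimension count is enough.

The tools have earlier sources. Raising the entries of a Gram matrix to a power and estimating the rank is a technique of Alon [1]; we apply it to the classical Plücker inner product of subspaces. Related dimension counts were used by Rónyai, Babai and Ganapathy [9] for zero patterns, by Barvinok [3] for approximation of convex bodies, and by Diakonikolas and Kane [4] for covers of near-zero sets of polynomials. For Theorem 1.2 only, we use a theorem of Forster [5], and we include his proof. Apart from Hadamard's determinant inequality, we quote only John's theorem and the Brunn–Minkowski inequality.

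In what follows, $c,c_1,c_2$ denote positive constants that depend only on $d$ and may change from line to line.

## 2 Estimating nets of subspaces by the rank

Let $E$ be a finite-dimensional Euclidean space with norm $|\cdot|$, and let $r,s,\beta\in\mathbb N$. Consider polynomial maps $\varphi_1,\dots,\varphi_r:\mathbb R^\beta\to E$ of degree at most $s$. Let $V(v)$ be the span of $\varphi_1(v),\dots,\varphi_r(v)$, and let $U$ be the set of $v$ for which these vectors are linearly independent.

**Theorem 2.1** *For every $0<\delta<1$ there is a set $T\subset U$ of at most $(4\beta rs/\delta^2)^{2\beta}$ points with the following property: if $w\in U$, $f\in V(w)$ and $|f|\le1$, then $\operatorname{dist}(f,V(v))\le\delta$ for some $v\in T$.*

The proof uses the Gram determinant

$$K(v,w)=\det\big(\langle\varphi_i(v),\varphi_j(w)\rangle\big)_{i,j=1}^r .$$

It is symmetric, it is a polynomial of degree at most $D=rs$ in $v$, and $K(v,v)>0$ on $U$. For $v,w\in U$ put $\rho(v,w)=K(v,w)/\sqrt{K(v,v)K(w,w)}$.

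**Lemma 2.2** *If $v,w\in U$ and $f\in V(w)$ is a unit vector, then $\rho(v,w)^2\le1-\operatorname{dist}(f,V(v))^2$.*

*Proof* The number $\rho(v,w)^2$ is unchanged if we compute it in other bases of $V(v)$ and $V(w)$. Take orthonormal bases $(e_i)$ of $V(v)$ and $(f_j)$ of $V(w)$, with $f_1=f$. Let $\Pi$ be the orthogonal projection onto $V(v)$. The $j$th column of the matrix $(\langle e_i,f_j\rangle)$ has length $|\Pi f_j|\le1$. By Hadamard's inequality,

$$\rho(v,w)^2=\big[\det(\langle e_i,f_j\rangle)\big]^2\le|\Pi f|^2=1-\operatorname{dist}(f,V(v))^2. \qquad\square$$

*Proof of Theorem 2.1* Set

$$t=\lceil2\beta/\delta^2\rceil,\qquad k=t^2D,\qquad N=(kD+1)^\beta=(1+t^2D^2)^\beta .$$

Since $t\le3\beta/\delta^2$, we have $N\le(4\beta D/\delta^2)^{2\beta}$. Since $1+x^2<e^x$ for $x>0$, we also have $N<e^{\beta tD}$.

Suppose that no set of at most $N$ points has the required property. Then we can choose $v_0,\dots,v_N\in U$ one after another so that each $V(v_j)$ contains a unit vector at distance greater than $\delta$ from every $V(v_i)$ with $i<j$. By Lemma 2.2 and symmetry,

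$$|\rho(v_i,v_j)|^k\le e^{-k\delta^2/2}\le e^{-\beta tD}<\frac1N,\qquad i\ne j .$$

The matrix $(\rho(v_i,v_j)^k)_{i,j=0}^N$ has ones on the diagonal, so it is strictly diagonally dominant and hence nonsingular. Rescaling its rows and columns, we see that $(K(v_i,v_j)^k)_{i,j=0}^N$ is nonsingular too. Therefore the $N+1$ polynomials $K(\cdot,v_j)^k$ are linearly independent. But they have degree at most $kD$ in each of $\beta$ variables, so they lie in a space of dimension $(kD+1)^\beta=N$. This is a contradiction. $\square$

## 3 The entropy and pseudo-dimension of polynomial manifolds

Let $X$ be a real normed space of dimension $m\ge1$, with norm $\|\cdot\|$ and unit ball $B$. Let $\alpha,\beta,s\in\mathbb N$, and let $\varphi_1,\dots,\varphi_\alpha:\mathbb R^\beta\to X$ be polynomial maps of degree at most $s$. No independence is assumed now. We study the set

$$M=\Big\{\sum_{j=1}^\alpha u_j\varphi_j(v):\ u\in\mathbb R^\alpha,\ v\in\mathbb R^\beta\Big\}. \tag{3}$$

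**Theorem 3.1** *For $0<\varepsilon<1$,*

$$N_\varepsilon(M\cap B,X)\le\Big(\frac{10}\varepsilon\Big)^{\alpha}\Big(\frac{64\,m\alpha\beta s}{\varepsilon^2}\Big)^{2\beta}.$$

We first record the usual volume estimates.

**Proposition 3.2** *Let $F\subset B$, let $V\subset X$ be a subspace of dimension $\mu\ge1$, and let $0<\varepsilon<1$.*

1. *If $F\subset V$, then $N_\varepsilon(F,X)\le(1+2/\varepsilon)^\mu$.*
2. *If $F\supset V\cap B$, then $N_\varepsilon(F,X)\ge\varepsilon^{-\mu}$.*

*Proof* All volumes are taken in $V$. In case 1, balls of radius $\varepsilon/2$ about points of $F$ with mutual distances greater than $\varepsilon$ are disjoint and lie in $(1+\varepsilon/2)B$. So there are at most $(1+2/\varepsilon)^\mu$ such points, and a maximal collection of them is an $\varepsilon$-net.

In case 2, let $C=V\cap(x+\varepsilon B)$ be nonempty, where $x\in X$. Then $\frac12(C-C)\subset\varepsilon(V\cap B)$. The Brunn–Minkowski inequality [2] says that $\operatorname{vol}(C+C')^{1/\mu}\ge\operatorname{vol}(C)^{1/\mu}+\operatorname{vol}(C')^{1/\mu}$ for nonempty compact sets $C,C'\subset V$. Taking $C'=-C$ gives $\operatorname{vol}C\le\varepsilon^\mu\operatorname{vol}(V\cap B)$. Hence at least $\varepsilon^{-\mu}$ balls are needed to cover $V\cap B$. $\square$

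*Proof of Theorem 3.1* We may assume $M\ne\{0\}$. By John's theorem [2], $X$ carries a Euclidean norm with $|f|\le\|f\|\le\sqrt m\,|f|$. Each nonzero element of $M$ lies in the span of a linearly independent subfamily of $\varphi_1(v),\dots,\varphi_\alpha(v)$ for some $v$. Apply Theorem 2.1, with $\delta=\varepsilon/(4\sqrt m)$, to each nonempty subfamily of $\varphi_1,\dots,\varphi_\alpha$. Altogether we obtain at most

$$2^\alpha\,(64\,m\alpha\beta s/\varepsilon^2)^{2\beta}$$

subspaces $V\subset M$, each of dimension at most $\alpha$. For every $f\in M\cap B$, one of them contains a vector $g$ with $\|f-g\|\le\sqrt m\,\delta=\varepsilon/4$. The vector $g/(1+\varepsilon/4)$ then belongs to $V\cap B$ and is within $\varepsilon/2$ of $f$.

By Proposition 3.2, each set $V\cap B$ has an $\varepsilon/2$-net of at most $(5/\varepsilon)^\alpha$ of its own points. The union of these nets is an $\varepsilon$-net of $M\cap B$ of the stated size. $\square$

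The rest of this section is needed only for Theorem 1.2.

**Theorem 3.3** *If $X$ consists of functions on $\mathbb R^d$, then $\dim_pM\le8\,(\alpha\log9+\beta\log(9s))$.*

**Lemma 3.4** (Forster [5]) *Let $H$ be an $N\times N$ matrix with entries $\pm1$ and orthogonal rows. If a real matrix $Y$ satisfies $H_{ij}Y_{ij}>0$ for all $i,j$, then $\operatorname{rank}Y\ge\sqrt N$.*

*Proof* Let $r=\operatorname{rank}Y$; we may assume $r<N$. Write $Y_{ij}=x_i\cdot y_j$ with $x_i,y_j\in\mathbb R^r$. After a small perturbation, which preserves the signs, any $r$ of the $x_i$ have determinant of modulus at least some $\eta>0$.

Let $L$ be an $r\times r$ matrix with $\det L=1$. By Hadamard's inequality, any $r$ of the numbers $|Lx_i|$ have product at least $\eta$. Multiplying these inequalities, we find that any $N-1$ of the numbers have product at least $\eta^{(N-1)/r}$. Thus $\prod_i|Lx_i|\ge\eta^{(N-1)/r}\max_i|Lx_i|$, and so this product attains its minimum on $\{\det L=1\}$.

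Take a minimizer $L$. Replace $x_i$ by $Lx_i$ and $y_j$ by $(L^{-1})^{\top}y_j$, and normalize all these vectors to length one. The signs of $x_i\cdot y_j$ do not change. Differentiating the logarithm of the product along $e^{\tau S}L$ at $\tau=0$ gives $\sum_iSx_i\cdot x_i=0$ for every $S$ of trace zero. Hence $\sum_ix_ix_i^\top=(N/r)I$. Since $H$ has operator norm $\sqrt N$,

$$\frac{N^2}r=\sum_{i,j}(x_i\cdot y_j)^2\le\sum_{i,j}H_{ij}\,x_i\cdot y_j\le\sqrt N\Big(\sum_i|x_i|^2\Big)^{1/2}\Big(\sum_j|y_j|^2\Big)^{1/2}=N^{3/2}. \qquad\square$$

*Proof of Theorem 3.3* Let $\xi_1,\dots,\xi_\ell$ and $f$ be as in Definition 1, and put

$$p_i(u,v)=f(\xi_i)+\sum_{j=1}^\alpha u_j\,\varphi_j(v)(\xi_i).$$

For each $\sigma\in\{-1,1\}^\ell$ choose $z_\sigma=(u,v)$ with $\operatorname{sgn}p_i(z_\sigma)=\sigma_i$ for all $i$. After adding a small positive constant to $f$, we have $\sigma_ip_i(z_\sigma)>0$. Consider the matrix

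$$Y_{J,\sigma}=\prod_{i\in J}p_i(z_\sigma),\qquad J\subset\{1,\dots,\ell\},\quad\sigma\in\{-1,1\}^\ell .$$

Its signs form the Walsh matrix $(\prod_{i\in J}\sigma_i)$, whose rows are orthogonal. Each row of $Y$ lists the values of a polynomial of degree at most $\ell$ in $u$ and at most $\ell s$ in $v$. By Lemma 3.4,

$$2^{\ell/2}\le\operatorname{rank}Y\le\binom{\ell+\alpha}\alpha\binom{\ell s+\beta}\beta\le9^\alpha e^{\ell/8}\cdot(9s)^\beta e^{\ell/8}.$$

The last step uses $\binom{a+b}b\le\theta^{-b}(1+\theta)^{a+b}\le(1+1/\theta)^be^{\theta a}$, first with $\theta=1/8$ and then with $\theta=1/(8s)$. Since $\frac12-\frac14\log e>\frac18$, the theorem follows. $\square$

## 4 Proof of the main theorems

For $A=(a_1,\dots,a_n)\in\mathbb R^{dn}$ define the linear space

$$V_A=\operatorname{span}\{(a_i\cdot x)^j:\ 1\le i\le n,\ 0\le j\le s\}.$$

We need two elementary facts about these spaces. The first is stated in [6, Proposition 4.2]; we prove it by the standard device of smoothing.

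**Proposition 4.1** $\mathcal R_{n,s}=\bigcup_AV_A$.

*Proof* Fix $A$, and let $W_A$ be the linear space of all $P\in\mathcal P_s^d$ of the form $\sum_ig_i(a_i\cdot x)$ with continuous $g_i$. Clearly $V_A\subset W_A$, so it suffices to show that $\dim W_A\le\dim V_A$.

Take a smooth compactly supported function $\psi$ on $\mathbb R^d$ with integral 1. Convolution with $\psi$ preserves the leading homogeneous part of a polynomial, so it maps $\mathcal P_s^d$ injectively into itself. It takes $g_i(a_i\cdot x)$ to $h_i(a_i\cdot x)$ with $h_i$ smooth. For $P\in W_A$, the polynomial $P*\psi$ equals its Taylor polynomial of order $s$ at the origin. Hence

$$P*\psi=\sum_{i=1}^n\sum_{j=0}^s\frac{h_i^{(j)}(0)}{j!}\,(a_i\cdot x)^j\in V_A .$$

Thus convolution embeds $W_A$ into $V_A$. $\square$

**Proposition 4.2** *There is an $A$ with $\dim V_A\ge(2d)^{-d}\min\{ns,s^d\}$.*

*Proof* For $d=1$ take $a_1=1$. For $d\ge2$ put $t=\min\{n^{1/(d-1)},s\}$ and $k=\lceil t/(2d)\rceil$. Then $k\le t$ and $(d-1)(k-1)\le s/2$. The grid $\Gamma=\{1,\dots,k\}^{d-1}$ has at most $n$ points, so we may include all the vectors $(1,b)$, $b\in\Gamma$, in $A$.

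Let $s/2\le j\le s$, and suppose that $\sum_{b\in\Gamma}\lambda_b((1,b)\cdot x)^j=0$. Comparing coefficients gives $\sum_b\lambda_bp(b)=0$ for every $p\in\mathcal P_j^{d-1}$. The Lagrange basis polynomials of the grid have degree $(d-1)(k-1)\le j$, so all $\lambda_b$ vanish.

Hence $V_A$ contains $k^{d-1}$ independent homogeneous polynomials of each degree $j\in[s/2,s]$. There are at least $s/2$ such degrees, and therefore $\dim V_A\ge\frac s2\big(\frac t{2d}\big)^{d-1}\ge(2d)^{-d}\min\{ns,s^d\}$. $\square$

*Proof of Theorem 1.1* Let $X$ be the space $\mathcal P_s^d$ with the $L_q$ norm; its dimension is $m\le(2s)^d$. By Proposition 4.1, $\mathcal R_{n,s}$ is a set of the form (3), generated by the maps $A\mapsto(a_i\cdot x)^j$, with

$$\alpha=n(s+1),\qquad\beta=dn. \tag{4}$$

We begin with the upper bounds. If $n\le s^{d-1}$, then $m\alpha\beta s\le cs^{3d}$, and Theorem 3.1 gives

$$H_\varepsilon(G_{n,s},L_q)\le n(s+1)\log\frac{10}\varepsilon+2dn\log\frac{cs^{3d}}{\varepsilon^2}\le c_2\,ns\log\frac2\varepsilon ,$$

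because $\log s\le s$. If $n>s^{d-1}$, part 1 of Proposition 3.2 with $V=X$ gives

$$H_\varepsilon(G_{n,s},L_q)\le(2s)^d\log\frac3\varepsilon\le c_2\,s^d\log\frac2\varepsilon .$$

For the lower bounds, take $A$ from Proposition 4.2. Since $G_{n,s}\supset V_A\cap BL_q$, part 2 of Proposition 3.2 gives

$$H_\varepsilon(G_{n,s},L_q)\ge(2d)^{-d}\min\{ns,s^d\}\log\frac1\varepsilon .$$

This proves (1) and (2). $\square$

*Proof of Theorem 1.2* Theorem 3.3 with the parameters (4) gives

$$\dim_p\mathcal R_{n,s}\le8\big(n(s+1)\log9+dn\log(9s)\big)\le c_2\,ns .$$

The whole space $\mathcal P_s^d$ is also of the form (3), with constant maps $\varphi_j$ forming a basis. Applying Theorem 3.3 with $\alpha=m$, $\beta=1$ and degree bound 1, we get

$$\dim_p\mathcal R_{n,s}\le\dim_p\mathcal P_s^d\le8(m+1)\log9\le c_2\,s^d .$$

Finally, take $A$ from Proposition 4.2 and put $\mu=\dim V_A$. Point evaluations span the dual space of $V_A$, so there are $\mu$ points at which the functions in $V_A$ take arbitrary prescribed values. Hence $\dim_p\mathcal R_{n,s}\ge\mu\ge(2d)^{-d}\min\{ns,s^d\}$. $\square$
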